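# Learning to Rank Online for All Metrics at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise online learning to rank (OL2R) comes in two forms. RankNet-type learners ignore the evaluation metric, while LambdaRank-type learners are tuned to it. In this work, we ask whether knowing the metric can lower the regret. We consider arbitrary query sequences, relevance that is linear in $d$ features, and Bradley–Terry feedback on the position pairs $(1,2),(3,4),\dots$, where position $k$ is examined with probability $e_k$. For a metric with position discounts $w$, let

$$\Phi(w)^2=\max_{\varrho}\sum_k \frac{(w_k-w_{\varrho(k)})_+^2}{e_k},$$

where $\varrho$ ranges over permutations of the positions. We give one algorithm, which knows neither $w$ nor $e$, with regret $\tilde O(\Phi(w)\sqrt{dT})$ for all $w$ simultaneously, plus a warm-up cost polylogarithmic in $T$. For long horizons, we prove that no ranker built for $w$ does better by more than logarithmic factors, provided that $\Phi(w)$ is finite and the discounts decrease strictly over the examined positions. If either condition is dropped, knowing the metric can help, and we bound the cost to the other metrics.

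## 1 Introduction

A ranked list can be judged by discounted cumulative gain (DCG), precision, average relevance position, and many other metrics. They agree on the ideal list but weigh mistakes differently. In offline learning to rank it is standard to build the metric into training, as LambdaRank does by reweighting the pairwise gradients of RankNet (Burges, 2010; Wang et al., 2018).

Jia and Wang (2022) brought both rankers online. Their algorithms learn from disjoint pairs of adjacent positions and explore pairs whose order is uncertain. For the RankNet version they bound the number of mis-ordered pairs. The LambdaRank version performs better in their experiments but has no analysis. Their bound cannot settle the comparison: it does not involve the metric, and it is infinite when two documents tie or when the bottom of the list is never examined.

This leaves a basic question: *does an online ranker need to know its metric?* There is a reason to think so that has no offline counterpart. An online ranker pays for its data, and the metric sets the prices. One metric may favor moving an uncertain document to the top, where it will be seen, while another may favor leaving it in place.

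In this work, we answer the question for all position-discounted metrics and all nonincreasing examination probabilities. The answer has three parts.

1. One metric-free algorithm has regret $\tilde O(\Phi(w)\sqrt{dT})$ for every $w$, after a warm-up (Theorem 7). For long horizons this is minimax optimal, up to logarithms, for every metric that distinguishes all examined positions and no two unexamined ones (Corollary 10). An example is DCG@10 with ten displayed results.
2. If the metric gives equal weight to some examined positions, a specialized ranker can do better. It can do so only by accepting *linear* regret in every metric of the first kind (Theorem 9).
3. If the metric distinguishes unexamined positions, no ranker is optimal both for it and for DCG on the examined positions. We determine the trade-off between the two exponents of $T$ (Theorem 11).

No relevance gap or distributional assumption on the queries is needed. The main difficulty in the upper bound is that all positions are filled at once. Where a document is shown, and what it is compared with, then depend on the noise in every estimate. This breaks the usual route to a $\sqrt d$ rate. We restore independence by combining a recursive list construction, randomized comparisons and a change of measure.

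## 2 Related Work

**Pairwise online learning to rank.** PairRank (Jia et al., 2021) and its neural extension (Jia and Wang, 2022) are the closest works. We take from them the feedback on disjoint position pairs and the notion of a certain rank order. Their guarantees are gap-dependent bounds on Kendall's tau. With a single compared pair, the problem is a contextual dueling bandit, for which $\tilde\Theta(\sqrt{dT})$ regret is known under a spanning condition on the features (Saha, 2021; Bengs et al., 2022).

**Ranking with per-document feedback.** For choosing $K$ items with observed linear rewards, Takemura et al. (2021) prove regret $\tilde O(d\sqrt{KT}+dK)$, which is tight when there are exponentially many items. In the contextual position-based model, Do et al. (2023) obtain $\tilde O(dK\sqrt T)$ without knowing the position weights. For a fixed item set and general click models, Li et al. (2019) obtain $\tilde O(K\sqrt{dT})$. For the corresponding objectives our leading term is $\tilde O(\sqrt{dKT})$, with changing queries and only comparisons as feedback.

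Chaudhuri and Tewari (2017) and Zhang and Tewari (2023) study adversarial relevance with top-$k$ feedback, and determine the exponent of $T$ for each metric separately. To our knowledge, neither the minimax dependence on general discounts and examination probabilities nor simultaneous optimality has been established before.

**Metric-free ranking offline.** Calauzènes et al. (2013) show that order-preserving surrogate losses control DCG-like metrics. Our Lemma 1 is a transfer inequality of the same kind, weighted by examination probabilities.

**Techniques.** Splitting data into layers of increasing accuracy is due to Auer (2002); see also Chu et al. (2011). Randomizing an action to cancel an unknown baseline is the action-centering idea of Greenewald et al. (2017). Theorem 11 resembles the trade-off between regret and estimation in bandits (Simchi-Levi and Wang, 2023).

## 3 Method

The key idea is to control one quantity that does not mention the metric: by how much each displayed document is worse than the best document shown below it.

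### 3.1 Problem Setting

At round $t\in[T]$, the ranker receives $V$ documents with features $x_1^t,\dots,x_V^t\in\mathbb R^d$, where $V$ is even and $\|x_a^t\|\le1$. The sequence of queries is arbitrary but fixed in advance. Document $a$ has relevance $h_a=\langle\theta,x_a\rangle$ for an unknown $\theta$ with $\|\theta\|\le1$. We omit $t$ when it is clear, and write $x_{ab}=x_a-x_b$ and $h_{ab}=h_a-h_b$.

The ranker shows a list $\pi_t$, where $\pi_t(k)$ is the document at position $k$. We call the position pairs $\{1,2\},\{3,4\},\dots$ *slots*. The user examines a random set $O_t$ of slots. These sets are i.i.d., and $O_t$ is independent of the past and of $\pi_t$. For each examined slot, holding documents $a$ and $b$, the ranker independently observes that $a$ wins with probability $\sigma(h_{ab})$, where $\sigma(u)=1/(1+\exp(-u))$.

Let $e_k$ be the probability that the slot containing position $k$ is examined. We assume $e_1\ge\dots\ge e_V\ge0$ and $e_1>0$. Let $K$ be the last position with $e_K>0$.

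A *metric* is a vector of discounts $w_1\ge\dots\ge w_V$. Its regret is

$$R_T(w)=\mathbb E\sum_{t=1}^T r_t(w),\qquad r_t(w)=\max_\pi\sum_k w_kh_{\pi(k)}-\sum_k w_kh_{\pi_t(k)}.$$

Its complexity is the value of an assignment problem,

$$\Phi(w)^2=\max_{\varrho}\sum_{k=1}^V\frac{(w_k-w_{\varrho(k)})_+^2}{e_k},\tag{1}$$

where $\varrho$ ranges over permutations of $[V]$, with $0/0=0$ and $u/0=\infty$ for $u>0$. Thus $\Phi(w)$ is finite exactly when $w$ is constant beyond position $K$. The discount differences in (1) are the ones LambdaRank uses as pair weights. Here they appear only in the analysis.

Throughout, $c$ and $C$ are positive absolute constants, and $\tilde O$ hides powers of $\log(TV)$. We set

$$S=\lceil\log_2(TV)\rceil,\qquad \gamma=2dS,\qquad \alpha=25\sqrt\gamma,\qquad \beta=33\sqrt S.$$

**Remark.** The upper bounds use the dimension only through $\gamma$, a bound on the log-determinant of the design matrices. They therefore apply to the tangent features of a wide network, in which Jia and Wang (2022) represent the relevance linearly. In that case $d$ is replaced by the effective dimension, and the constants depend on the norm bounds.

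### 3.2 Metric-Free Online Ranking

**Deficits.** The *deficit* of position $k$ in a list $\pi$ is

$$g_k(\pi)=\max_{j\ge k}h_{\pi(j)}-h_{\pi(k)}\in[0,2].$$

**Lemma 1 (Deficits control every metric).** *For every metric $w$, we have $r_t(w)\le V(w_1-w_V)\max_kg_k(\pi_t)$. If $\Phi(w)<\infty$, then also*

$$r_t(w)\le\Phi(w)\Big(\sum_ke_k\,g_k(\pi_t)^2\Big)^{1/2}.$$

Passing relevance through a nondecreasing 1-Lipschitz gain function can only shrink deficits. So the lemma also covers nonlinear gains, and it covers NDCG after division by a lower bound on the ideal DCG.

**Filling one slot at a time.** Given observed comparisons with feature differences $z_i$, let $A=I+\sum_iz_iz_i^\top$. Let $\hat\theta$ minimize their cross-entropy loss over the unit ball. We call $\hat\theta$ the *RankNet estimate*.

**Lemma 2.** *With probability at least $1-(TV)^{-2}$, at all rounds and for all $x$, we have $|\langle\hat\theta-\theta,x\rangle|\le\alpha\|x\|_{A^{-1}}$.*

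Write $\hat h_a=\langle\hat\theta,x_a\rangle$ and $CB_{ab}=\alpha\|x_{ab}\|_{A^{-1}}$. A simple ranker fills the slots from the top. In each slot it first places the remaining document $a$ with the largest $\hat h_a$. It then places the remaining document $b$ with the largest $\hat h_b+CB_{ab}$. This repeats the leader–challenger rule of dueling bandits (Bengs et al., 2022).

**Proposition 3.** *This ranker satisfies $R_T(w)\le C\Phi(w)\sqrt{\gamma(\gamma+K)T}$ for all $w$ and $T$.*

This rule could directly replace the topological sort of Jia and Wang. However, its bound loses a factor of order $\sqrt{d+K}$, which we now remove.

**Layered ranking.** We keep separate data for layers $s=1,\dots,S$, with target accuracies $\epsilon_s=2^{1-s}\eta$, where

$$0<\eta\le\eta_0:=(V+\beta^2\gamma S)^{-1/2}.$$

The default is $\eta=\eta_0$. To replace the confidence radius $\alpha$ by $\beta$, the data assigned to a layer must not depend on that layer's own noise. Three obstacles arise.

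- Whether a pair is examined depends on its position. We therefore fix the positions of layer-$s$ pairs using only the estimates of coarser layers.
- The two documents of a pair may fall in different slots, and the opponent in a slot may be chosen by a finer layer. We therefore swap the two documents at random, which cancels the opponent's relevance to first order.
- The opponent still affects the slope of the sigmoid. A warm-up estimate reduces this effect until it can be handled by a change of measure.

Layer 0 holds the warm-up data, with RankNet estimate $\hat\theta_0$ and matrix $A_0$. Layer $s\ge1$ holds records $(x_{ab},Z)$ with $Z=\pm1$, and uses

$$A_s=I+\sum x_{ab}x_{ab}^\top,\qquad \hat\theta_s=10A_s^{-1}\sum Zx_{ab}.$$

All ties and arbitrary choices are resolved by a fixed rule on document indices.

---

**Algorithm 1: Layered Ranking (one round)**

1. If some pair has $\alpha\|x_{ab}\|_{A_0^{-1}}>\eta/2$, this is a *warm-up round*. Show that pair in the first slot, add its outcome (if any) to layer 0, and end the round.
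2. Otherwise this is a *main round*. Set $U_1=[V]$, and declare $a\succ_1b$ if $\langle\hat\theta_0,x_{ab}\rangle>\eta/2$.
3. For $s=1,\dots,S$, call a pair in $U_s$ *open* if $\succ_s$ does not order it.
   - Choose a maximal matching $M_s$ among the open pairs with $\beta\|x_{ab}\|_{A_s^{-1}}>\epsilon_s/4$. Its pairs are the *tests* of layer $s$.
   - Let $U_{s+1}$ be the unmatched documents of $U_s$.
   - On $U_{s+1}$, let $\succ_{s+1}$ keep $\succ_s$, and add $a\succ_{s+1}b$ for each open pair with $\langle\hat\theta_s,x_{ab}\rangle>\epsilon_s/4$.
4. Let $\mathcal L_{S+1}$ list $U_{S+1}$ in increasing order of $|\{c:c\succ_{S+1}a\}|$. For $s=S,\dots,1$ and each test $p=\{a,b\}\in M_s$, set
$$B(p)=\{c\in U_s:c\succ_sa,\ c\succ_sb\},\qquad n(p)=|B(p)\cap U_{s+1}|.$$
Form $\mathcal L_s$ by inserting the two documents of each $p$ after the first $n(p)$ documents of $\mathcal L_{s+1}$. Tests with equal $n(p)$ go in increasing order of $|B(p)|$.
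5. For each test $p=\{a,b\}$ with $a<b$, draw a fair sign $\xi_p$. Let $k(p)$ be the upper of its two positions in $\mathcal L_1$. Place $a$ there if $\xi_p=1$, and $b$ otherwise. Show $\mathcal L_1$.
6. Draw a fair parity. Record a test $p=\{a,b\}$ in its layer if $k(p)$ has this parity and its slot is examined. The record is formed as follows.
   - Let $Y=1$ if the document at $k(p)$ wins, and $Y=-1$ otherwise. Let $z$ be its opponent.
   - Set $\hat\kappa=1/2$ if $z\in p$, and $\hat\kappa=\sigma'(\langle\hat\theta_0,x_{az}\rangle)$ otherwise.
   - With probability $1/(10\hat\kappa)$, set $Z=\xi_pY$. Otherwise let $Z$ be a fresh fair sign.

---

The last probability is at most 1 because $\sigma'\ge1/10$ on $[-2,2]$. The algorithm runs in polynomial time and uses neither $w$ nor $e$.

Call a main round *good* if $\hat\theta_0$ satisfies the bound of Lemma 2 and

$$|\langle\hat\theta_s-\theta,x_{ab}\rangle|\le\beta\|x_{ab}\|_{A_s^{-1}}\quad\text{for all }s\in[S]\text{ and }a,b\in[V].\tag{2}$$

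The *level* of a document is $s$ if it belongs to a test of layer $s$, and $S+1$ otherwise.

**Lemma 4 (Quality of the list).** *In a good main round, a position holding a document of level $s$ has deficit at most $4\epsilon_s$.*

**Lemma 5 (Size of a layer).** *Whatever the values of the recorded signs, the total number $N_s$ of records in layer $s$ satisfies $N_s\epsilon_s^2\le32\beta^2\gamma$.*

**Lemma 6 (Layered confidence intervals).** *With probability at least $1-3(TV)^{-2}$, all main rounds are good.*

The proofs are in Appendix B.

## 4 Regret Analysis

We first bound the regret of Algorithm 1 for all metrics together. Full proofs for this section are in Appendix C.

**Theorem 7.** *Algorithm 1 has at most $C\gamma^2/(\eta^2e_1)$ warm-up rounds in expectation, and*

$$\mathbb E\sum_{t\text{ main}}\sum_ke_k\,g_k(\pi_t)^2\le C\gamma S^2.\tag{3}$$

*Consequently, every metric $w$ satisfies both*

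$$R_T(w)\le C\,\Phi(w)\Big(S\sqrt{\gamma T}+\gamma^2\eta^{-2}\sqrt{V/e_1}\Big)\tag{4}$$

*and*

$$R_T(w)\le CV(w_1-w_V)\Big(\eta T+\gamma^2\eta^{-2}/e_1\Big).\tag{5}$$

*For $\eta=\eta_0$, bound (4) is $\Phi(w)\cdot\tilde O\big(\sqrt{dT}+d^2(d+V)\sqrt{V/e_1}\big)$.*

*Proof sketch.* A test $p$ of layer $s$ adds $O(e_{k(p)}\epsilon_s^2)$ to the sum in (3), and it is recorded with probability $e_{k(p)}/2$. The examination probabilities cancel, so the layer contributes $O(\epsilon_s^2\,\mathbb EN_s)$. Lemma 5 bounds this, and Lemma 1 transfers the result to each metric. ∎

**Remark.** Suppose the relevances within each query differ by at least $\Delta$. Then at most $\lfloor g_k/\Delta\rfloor\le g_k^2/\Delta^2$ better documents follow position $k$. So when $e_V>0$, (3) bounds the expected number of mis-ordered pairs in main rounds by $O(d\log^3(TV)/(e_V\Delta^2))$.

For the lower bound, we divide the list into intervals. Documents are nearly tied within an interval and well separated across intervals. The next lemma shows that disjoint intervals capture almost the full value of the assignment problem (1).

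**Lemma 8.** *Let $0<\Phi(w)<\infty$. There are disjoint intervals of positions $I_i=[a_i,b_i]$ with $a_i\le K$, and integers $1\le m_i\le|I_i|$, such that*

$$\sum_i\frac{\Lambda_i}{\sqrt{e_{a_i}}}\ge\frac{c\,\Phi(w)}{\log(2V)}\Big(\sum_im_i\Big)^{1/2}.$$

*Here $\Lambda_i$ is the sum of the first $m_i$ discounts in $I_i$ minus the sum of the last $m_i$.*

Let $\delta(w)=\min_{k<K}(w_k-w_{k+1})$. We call $w$ *strict* if $\delta(w)>0$.

**Theorem 9.** *Let $d\ge2$, $0<\Phi(w)<\infty$ and $T\ge128\,d(d+V^2)/e_K$. For every ranker, even one that knows $w$, $e$ and $T$, there is an instance on which at least one of the following holds:*

*(a) $R_T(w)\ge c\,\Phi(w)\sqrt{dT}/\log(2V)$;*

*(b) $R_T(w')\ge\delta(w')\,e_KT/(32V)$ for every metric $w'$.*

*If $e_1=e_K$, there is always an instance on which (a) holds.*

So a ranker that beats rate (a) on all instances has linear worst-case regret in every strict metric. Taking $w'=w$ gives the minimax rate.

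**Corollary 10.** *Let $d\ge2$, and let $w$ be strict with $\Phi(w)<\infty$. Suppose that $T$ exceeds a fixed polynomial in $d$, $V$, $1/e_K$ and $(w_1-w_V)/\delta(w)$. Then the minimax regret for $w$ lies between*

$$\frac{c\,\Phi(w)\sqrt{dT}}{\log(2V)}\qquad\text{and}\qquad C\,\Phi(w)\sqrt{dT}\,\log^{3/2}(TV).$$

*Algorithm 1 with $\eta=\eta_0$ attains the upper bound for all such $w$ at once.*

It remains to treat metrics that distinguish unexamined positions. Write $\bar R_T$ for the worst-case regret of a ranker.

**Theorem 11.** *Let $d\ge2$ and $\Phi(w)=\infty$. Let $w'$ satisfy $\Phi(w')<\infty$ and $w'_K>w'_{K+1}$. Every ranker satisfies*

$$\bar R_T(w)\ge\frac{(w_{K+1}-w_V)\,T}{32\sqrt{1+4\bar R_T(w')/(w'_K-w'_{K+1})}}.$$

*Conversely, fix $a\in[1/2,2/3]$ and all parameters except $T$. For large $T$, Algorithm 1 with $\eta=T^{-a/2}$ has $\bar R_T(w')=\tilde O(T^a)$ and $\bar R_T(w)=\tilde O(T^{1-a/2})$.*

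For example, take $w'$ to be DCG@$K$. A ranker that is optimal for $w'$ suffers $\tilde\Omega(T^{3/4})$ in $w$, although $\tilde O(T^{2/3})$ is attainable.

## 5 Examples

**Metrics with a cutoff.** If $w_k=0$ for $k>K$ and $V\ge2K$, then $\Phi(w)^2=\sum_{k\le K}w_k^2/e_k$. For long horizons, the minimax regret of DCG@$K$ is therefore

$$\tilde\Theta\Bigg(\sqrt{dT\sum_{k\le K}\frac1{e_k\log_2^2(k+1)}}\Bigg).$$

For the sum of the top $K$ relevances with $e_K=1$, it is $\tilde\Theta(\sqrt{dKT})$.

**Average relevance position.** Let $w_k=V-k$ and $e_k\asymp k^{-a}$ for a fixed $a\ge0$. Each term of (1) is $O(V^{2+a})$, and shifting the positions in $[V/4,V/2]$ down by $V/2$ attains this order. The minimax regret is thus $\tilde\Theta(V^{(3+a)/2}\sqrt{dT})$.

**Strictness is needed.** Let $V=4$, $w=(1,1,1,0)$ and $e=(1,1,q,q)$, so that $\Phi(w)=q^{-1/2}$. This metric asks only that the worst document be last, and a specialized ranker can use the top slot for free.

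Call a document $a$ a *candidate* if $\hat h_a-\hat h_b\le CB_{ab}$ for all $b$. On the event of Lemma 2, the worst document is a candidate. If it is the only one, put it last. Otherwise take the two candidates $a,b$ with the largest $CB_{ab}$. By a fair coin, put one last and the other in the first slot, next to a third document $z$ chosen before the toss.

The regret is at most $2CB_{ab}\le2(CB_{az}+CB_{bz})$, which is four times the expected confidence width of the first slot. By (6) below, the total is $O(\gamma\sqrt T)$, independently of $q$.

## 6 Conclusion

For strict metrics that ignore unexamined positions, knowing the metric improves the long-horizon minimax regret by at most logarithmic factors. One ranker is optimal for all these metrics, and their difficulty is given by the assignment problem (1). Outside this class, specialization can help at a provable cost to other metrics.

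Our results assume a well-specified relevance model and examination that does not depend on the displayed documents. They do not rule out gains from LambdaRank under misspecification or at short horizons. The warm-up of Algorithm 1 is long, so the rule of Proposition 3 may be preferable in practice; we have not evaluated either empirically. Extending the result to cascade-type examination remains open.

## Appendix A. Notation

| Notation | Description |
|---|---|
| $w_k$, $e_k$, $g_k$ | discount, examination probability and deficit of position $k$ |
| $K$ | last position with $e_K>0$ |
| $S$, $\epsilon_s$ | number of layers, and accuracy of layer $s$ |
| $U_s$, $\succ_s$, $M_s$ | documents, certain rank orders and tests at layer $s$ |
| $k(p)$ | upper position of test $p$ |
| $\alpha$, $\beta$ | confidence radii of the RankNet estimate and of the layered estimates |
| $\gamma$ | bound on the log-determinant of every design matrix |

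## Appendix B. Proofs for Section 3

Every design matrix $A$ is built from at most $TV/2$ vectors of norm at most 2. Hence $\ln\det A\le d\ln(1+2TV)\le\gamma$.

Suppose that round $t$ adds vectors $z_{t,i}$ to the current matrix $A^{(t)}$. We have $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$, and $\min\{1,u\}\le2\ln(1+u)$ for $u\ge0$. Telescoping gives

$$\sum_t\min\Big\{1,\sum_i\|z_{t,i}\|^2_{(A^{(t)})^{-1}}\Big\}\le2\gamma.\tag{6}$$

### B.1 Proof of Lemma 1

Let $u_k=\max_{j\ge k}h_{\pi(j)}$, which is nonincreasing in $k$. Let $\varrho(k)$ be the position of document $\pi(k)$ in an ideal list. Since $h_{\pi(k)}=u_k-g_k$,

$$r_t(w)=\sum_k(w_{\varrho(k)}-w_k)u_k+\sum_k(w_k-w_{\varrho(k)})g_k.$$

The first sum is nonpositive by the rearrangement inequality. The second is at most $\sum_k(w_k-w_{\varrho(k)})_+g_k$, which gives the first claim. If $\Phi(w)<\infty$, the terms with $e_k=0$ vanish, and Cauchy–Schwarz gives the second. ∎

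### B.2 Proof of Lemma 2

We use Theorem 1 of Abbasi-Yadkori et al. (2011) in the following form. Let $z_i$ be predictable, and let $\nu_i$ be conditionally centered and $\frac12$-sub-Gaussian. Then, with probability at least $1-\delta$, at all times,

$$\Big\|\sum_i\nu_iz_i\Big\|_{A^{-1}}^2\le\tfrac14\big(\ln\det A+2\ln(1/\delta)\big).$$

Take $\delta=(TV)^{-2}$. The gradient $G$ of the loss at $\theta$ then satisfies $\|G\|_{A^{-1}}\le\frac12\sqrt{5\gamma}$.

Put $u=\hat\theta-\theta$, so $\|u\|\le2$. The loss at $\hat\theta$ is at most the loss at $\theta$, and $\sigma'\ge1/10$ on $[-2,2]$. Taylor's theorem therefore gives

$$\tfrac1{20}\big(\|u\|_A^2-4\big)\le\|G\|_{A^{-1}}\|u\|_A.$$

Thus $\|u\|_A\le20\|G\|_{A^{-1}}+2\le\alpha$, and Cauchy–Schwarz finishes the proof. ∎

### B.3 Proof of Proposition 3

Work on the event of Lemma 2, and consider a slot filled by $a$ and then $b$. Every document $c$ placed after $a$ satisfies

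$$h_c-h_a\le\hat h_c-\hat h_a+CB_{ac}\le\hat h_b-\hat h_a+CB_{ab}\le\min\{CB_{ab},\ h_b-h_a+2CB_{ab}\}.$$

So both positions of the slot have deficit at most $2CB_{ab}$.

In each round, the sum of $g_k^2$ over examined positions is thus at most $8\alpha^2\sum\|x_{ab}\|^2_{A^{-1}}$, where the sum runs over examined slots. It is also at most $4K$. By (6), its total over all rounds is at most $2\gamma(8\alpha^2+4K)$. The complementary event adds at most $4TV\cdot(TV)^{-2}$ in expectation.

Since $O_t$ is independent of $\pi_t$, we obtain $\mathbb E\sum_t\sum_ke_kg_k(\pi_t)^2\le C\gamma(\gamma+K)$. Now apply Lemma 1 and Cauchy–Schwarz. ∎

### B.4 Proof of Lemma 4

In a good main round, for every $s\le S+1$ and all $a,b\in U_s$,

$$a\succ_sb\ \Rightarrow\ h_a>h_b,\qquad \{a,b\}\text{ is not ordered by }\succ_s\ \Rightarrow\ |h_{ab}|\le\epsilon_s.\tag{7}$$

For $s=1$, this holds because $\hat\theta_0$ estimates every difference to within $\eta/2$. For the inductive step, maximality of $M_s$ and (2) imply that $\hat\theta_s$ estimates every open pair in $U_{s+1}$ to within $\epsilon_s/4$. The new orders are therefore correct. A pair that stays open has $|h_{ab}|\le\epsilon_s/2=\epsilon_{s+1}$.

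For $p\in M_s$, let $\bar h_p$ be the larger of its two relevances. By (7), every $c\in U_s$ satisfies

$$h_c>\bar h_p+\epsilon_s\ \Rightarrow\ c\in B(p)\ \Rightarrow\ h_c>\bar h_p.\tag{8}$$

Write $\ell(u)$ for the level of document $u$. We prove by downward induction on $s$ that

$$h_v\le h_u+4\epsilon_{\ell(u)}\quad\text{whenever }u\text{ precedes }v\text{ in }\mathcal L_s.$$

For $s=S+1$, suppose $h_v>h_u+\epsilon_{S+1}$. By (7), $v\succ_{S+1}u$, and every $c\succ_{S+1}v$ also has $c\succ_{S+1}u$. Then $v$ would precede $u$, a contradiction. For $s\le S$ there are four cases.

*Both $u$ and $v$ are in $U_{s+1}$.* This is the induction hypothesis.

*$u\in U_{s+1}$ and $v\in p\in M_s$.* Then $u$ is among the first $n(p)$ documents of $\mathcal L_{s+1}$. So some $c\in B(p)\cap U_{s+1}$ equals or follows $u$. Hence $h_v<h_c\le h_u+4\epsilon_{\ell(u)}$.

*$u\in p\in M_s$ and $v\in U_{s+1}$.* One of the first $n(p)+1$ documents of $\mathcal L_{s+1}$, say $c$, is outside $B(p)$. It equals or precedes $v$. Hence

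$$h_v\le h_c+4\epsilon_{s+1}\le\bar h_p+3\epsilon_s\le h_u+4\epsilon_s.$$

*$u\in p$ and $v\in p'$, with $p,p'\in M_s$.* If $\bar h_{p'}>\bar h_p+\epsilon_s$, then (8) gives $B(p')\subseteq B(p)$. The inclusion is strict, because the better document of $p'$ lies in $B(p)$. Then $p'$ would precede $p$, a contradiction. So $h_v\le\bar h_p+\epsilon_s\le h_u+2\epsilon_s$.

The argument holds for all values of the signs $\xi_p$, and the case $s=1$ is the lemma. ∎

### B.5 Proof of Lemma 5

A test of layer $s$ has $\|x_{ab}\|^2_{A_s^{-1}}>\epsilon_s^2/(16\beta^2)$. A round records $n\le V/2$ such tests, and $V\epsilon_s^2\le1$. So the round contributes at least $n\epsilon_s^2/(16\beta^2)$ to the left side of (6). Summing over rounds proves the claim. ∎

### B.6 Proof of Lemma 6

Condition on all sets $O_t$, all parities and all warm-up outcomes. Which rounds are warm-up rounds, and which pairs they show, depend only on the queries and the sets $O_t$. So this conditioning leaves the remaining randomness of the main rounds unchanged. Assume that $\hat\theta_0$ satisfies Lemma 2, which excludes an event of probability at most $(TV)^{-2}$.

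List the recorded signs $Z$ by round, and within a round by increasing $k(p)$. Under our conditioning, the signs from earlier rounds determine the tests of a round, their positions, and which tests are recorded. They also determine whether (2) holds in that round. Let $P$ be the law of this finite sequence of signs. Let $F$ be the event that (2) fails in some main round.

**Step 1: each sign has nearly linear mean.** Consider a recorded test $p=\{a,b\}$ of layer $s$ in a good round. By (7), $|h_{ab}|\le\epsilon_s\le\eta$.

Recorded tests have upper positions of equal parity. Hence the earlier signs of this round come from slots strictly above $k(p)$, and these slots contain no document of $p$. So $\xi_p$ is still fair given the earlier signs and the coins of all other tests. Condition on these as well.

If the two documents of $p$ share a slot, then

$$\mathbb E[\xi_pY]=2\sigma(h_{ab})-1=2\sigma'(\zeta)h_{ab}\quad\text{for some }|\zeta|\le\eta.$$

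Otherwise the opponent $z$ is now fixed, and

$$\mathbb E[\xi_pY]=\sigma(h_{az})-\sigma(h_{bz})=\sigma'(\zeta)h_{ab}\quad\text{for some }\zeta\text{ with }|\zeta-\langle\hat\theta_0,x_{az}\rangle|\le3\eta/2.$$

Since $|(\ln\sigma')'|\le1$, in both cases $\mathbb E[\xi_pY]=\kappa h_{ab}$ with $|\ln(\kappa/\hat\kappa)|\le3\eta/2$. The recorded sign has mean $\kappa h_{ab}/(10\hat\kappa)$. Also $\exp(3\eta/2)-1\le2\eta$, because $\eta\le1/4$. Averaging over the other coins gives

$$\big|\mathbb E_P[Z\mid\text{earlier signs}]-h_{ab}/10\big|\le\eta\epsilon_s/5.\tag{9}$$

**Step 2: an ideal process.** Let $Q$ be the law under which every recorded sign has conditional mean exactly $h_{ab}/10$. Realize $Q$ with independent uniform variables $\upsilon_{s,n}$ on $[0,1]$: the $n$-th sign of layer $s$ is $+1$ if and only if $\upsilon_{s,n}\le(1+h_{ab}/10)/2$.

In any round, the tests of layer $s$ are determined by $\hat\theta_0,\dots,\hat\theta_{s-1}$ and $A_1,\dots,A_s$. So are their positions in $\mathcal L_1$, because these positions do not depend on the order within $\mathcal L_{s+1}$. By induction on $t$, the whole sequence of tests recorded in layer $s$, together with their rounds, is a function of the variables $\upsilon_{s',n}$ with $s'<s$.

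Condition on those variables. Then layer $s$ has a fixed design $z_1,z_2,\dots$. Its responses $10Z_i$ are independent, lie in $[-10,10]$, and have means $\langle\theta,z_i\rangle$. For a fixed round and a fixed $x$,

$$\langle\hat\theta_s-\theta,x\rangle=\sum_i(x^\top A_s^{-1}z_i)\big(10Z_i-\langle\theta,z_i\rangle\big)-x^\top A_s^{-1}\theta.$$

Here $\sum_i(x^\top A_s^{-1}z_i)^2\le\|x\|^2_{A_s^{-1}}$ and $|x^\top A_s^{-1}\theta|\le\|x\|_{A_s^{-1}}$. By Hoeffding's inequality, the absolute error exceeds $\beta\|x\|_{A_s^{-1}}$ with probability at most

$$2\exp(-32^2S/200)\le2(TV)^{-7}.$$

The queries are fixed in advance. A union bound over at most $TSV^2/2\le(TV)^3/2$ choices of round, layer and pair gives $Q(F)\le(TV)^{-4}$.

**Step 3: change of measure.** Let $P'$ follow the conditional probabilities of $P$ before the first round in which (2) fails, and those of $Q$ from that round on. Then $P'(F)=P(F)$.

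For signs with means $\mu'$ and $\mu$, the $\chi^2$-divergence is $(\mu'-\mu)^2/(1-\mu^2)$. Under $Q$ we have $|\mu|\le1/5$. So by (9), each sign of layer $s$ has conditional $\chi^2$-divergence at most $\eta^2\epsilon_s^2/24$ between $P'$ and $Q$. By Lemma 5, along every sequence of signs these divergences sum to at most

$$S\cdot32\beta^2\gamma\cdot\eta^2/24\le4/3.$$

By backward induction over the tree of sign sequences, $\mathbb E_Q(dP'/dQ)^2$ is at most the largest product of the factors $1+\chi^2$ along a path. This is at most $\exp(4/3)<4$. Cauchy–Schwarz now gives

$$P(F)=P'(F)\le2\sqrt{Q(F)}\le2(TV)^{-2}.$$

Adding the failure probability of Lemma 2 completes the proof. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 7

Each warm-up round whose first slot is examined contributes at least $\eta^2/(4\alpha^2)$ to (6) for $A_0$. So there are at most $8\alpha^2\gamma/\eta^2$ such rounds. Given the past, the first slot is examined with probability $e_1$. The expected number of warm-up rounds is therefore at most $8\alpha^2\gamma/(\eta^2e_1)$.

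In a good main round, Lemma 4 and the monotonicity of $e$ give

$$\sum_ke_kg_k^2\le\sum_{s=1}^S\sum_{p\in M_s}32\,e_{k(p)}\epsilon_s^2+16V\epsilon_{S+1}^2.$$

Given the past, test $p$ is recorded with probability $e_{k(p)}/2$. Hence $\mathbb E\sum_t\sum_{p\in M_s}e_{k(p)}=2\,\mathbb EN_s$. Moreover, $\epsilon_{S+1}\le1/(TV)$, and any round has $\sum_ke_kg_k^2\le4V$. By Lemmas 5 and 6, the left side of (3) is at most

$$64\sum_s\epsilon_s^2\,\mathbb EN_s+16+12\le2048\,\beta^2\gamma S+28\le C\gamma S^2.$$

By Lemma 1 and Cauchy–Schwarz, the main rounds contribute at most $C\Phi(w)S\sqrt{\gamma T}$ to $R_T(w)$. Each warm-up round contributes at most $2\Phi(w)\sqrt{Ve_1}$. This proves (4).

For (5), use the first bound of Lemma 1. Deficits are at most $4\eta$ in good main rounds and at most 2 in all other rounds. ∎

### C.2 Proof of Lemma 8

Write $\Phi=\Phi(w)$ and $H=\sum_{n\le V}1/n$. Let $\varrho$ attain the maximum in (1). For some $n$, the $n$-th largest term of (1) is at least $W:=\Phi^2/(nH)$, since otherwise the terms would sum to less than $\Phi^2$. So there are $n$ positions $k\le K$ with

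$$w_k-w_{\varrho(k)}\ge\sqrt{We_k}.\tag{10}$$

Note that $\Phi\le V\sqrt W$.

Give position $k$ the *class* $\lfloor\log_2(1/e_k)\rfloor$, which is infinite if $e_k=0$. Classes are nondecreasing in $k$. Let $r=\lceil\log_2(8V^2)\rceil$. Among the $n$ positions above, keep a set $J$ of at least $n/r$ whose classes are congruent modulo $r$.

Say that a position $j$ is *far from* $k\in J$ if its class exceeds that of $k$ by at least $r$. In that case $e_j\le e_k/(4V^2)$. Using the transposition of $j$ and $V$ in (1) gives

$$w_j-w_V\le\Phi\sqrt{e_j}\le\tfrac12\sqrt{We_k}.$$

This also holds when $e_j=0$, because $\Phi$ is finite. By (10), $w_k-w_V\ge\sqrt{We_k}$. Hence

$$w_k-w_j\ge\tfrac12\sqrt{We_k}\quad\text{whenever }j\text{ is far from }k\in J.\tag{11}$$

Build the intervals from the top of the list. Let $a_i$ be the first element of $J$ not yet covered. Let $G_i$ consist of the uncovered elements of $J$ in the class of $a_i$, and set $m_i=|G_i|$. End $I_i$ at the $m_i$-th position far from $a_i$, or at $V$ if there are fewer than $m_i$ such positions. Continue until $J$ is covered.

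Every element of $J\cap I_i$ either lies in $G_i$ or is one of at most $m_i$ far positions. So $m:=\sum_im_i\ge n/(2r)$.

Next, $G_i$ has an injection into $I_i$ that lowers the discount of each $k\in G_i$ by at least $\frac12\sqrt{We_k}\ge\sqrt{We_{a_i}/8}$. If $I_i$ contains $m_i$ far positions, map $G_i$ to them and use (11). Otherwise $I_i$ ends at $V$, so we can use $\varrho$ and (10).

The total drop of any such injection is at most $\Lambda_i$. Thus $\Lambda_i\ge m_i\sqrt{We_{a_i}/8}$, and

$$\sum_i\frac{\Lambda_i}{\sqrt{e_{a_i}}}\ge m\sqrt{W/8}\ge\sqrt m\,\sqrt{\frac{nW}{16r}}=\frac{\Phi\sqrt m}{4\sqrt{rH}}.$$

Since $\sqrt{rH}\le C\log(2V)$, the lemma follows. ∎

### C.3 Proof of Theorem 9

We use three elementary facts.

- **(F1)** The KL divergence between Bernoulli laws with means $\sigma(u)$ and $\sigma(u')$ is at most $(u-u')^2/8$, because $\sigma'\le1/4$.
- **(F2)** Suppose that $\mathrm{KL}(P_+\|P_-)\le1$, and that $f_+,f_-\ge0$ satisfy $f_++f_-\ge b$ pointwise. Then $\mathbb E_+f_++\mathbb E_-f_-\ge b/4$. Indeed, by Pinsker's inequality the two laws overlap in mass at least $1-1/\sqrt2>1/4$.
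- **(F3)** By summation by parts, $r_t(w)=\sum_{k<V}(w_k-w_{k+1})\Gamma_k$. Here $\Gamma_k\ge0$ is the largest total relevance of $k$ documents minus the total relevance of the top $k$ displayed documents.

**Construction.** Take the intervals of Lemma 8, and put

$$m=\sum_im_i,\qquad\Lambda=\sum_i\frac{\Lambda_i}{\sqrt{e_{a_i}}},\qquad T_0=\Big\lfloor\frac T{d-1}\Big\rfloor,\qquad\varepsilon=\frac1{\sqrt{T_0m}}.$$

Partition $[V]$ into these intervals and singletons. If $k$ lies in the $l$-th part from the top, set $u_k=(V-l)/(2V)$. Set $v_k=e_{a_i}^{-1/2}$ if $k$ is among the first $m_i$ elements of $I_i$, and $v_k=0$ otherwise.

There are $d-1$ phases of $T_0$ rounds, and any remaining rounds have zero features. In phase $j$, document $k$ has $j$-th coordinate $\sqrt{2(d-1)}\,\varepsilon v_k$, last coordinate $\sqrt2\,u_k$, and all other coordinates zero. For $\omega\in\{\pm1\}^{d-1}$, let

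$$\theta_\omega=\big(\omega/\sqrt{2(d-1)},\ 1/\sqrt2\big).$$

Then $\|\theta_\omega\|=1$, and in phase $j$ we have $h_k=u_k+\omega_j\varepsilon v_k$.

The assumption on $T$ gives $T_0\ge64(d+V^2)/e_K$. Hence all features have norm at most 1, and $\varepsilon v_k\le1/(8V)$. Documents in different parts therefore keep their order, and they differ in relevance by at least $1/(4V)$.

**Lifts.** Call a round of a phase a *lift* if, for some $i$, a document of $I_i$ is shown above position $a_i$. Then $\Gamma_{a_i-1}\ge1/(4V)$. Since $a_i\le K$, (F3) shows that a lift costs at least $\delta(w')/(4V)$ in every metric $w'$.

**Regret under two signs.** Fix a list $\pi$ in phase $j$, and let $r^\pm$ be its regret in $w$ when $\omega_j=\pm1$. The two values of $\pi$ sum to $2\sum_kw_ku_{\pi(k)}\le2\sum_kw_ku_k$.

Compare with the list that puts the perturbed documents first in each interval when $\omega_j=1$, and last when $\omega_j=-1$. The values of these two lists sum to $2\sum_kw_ku_k+\varepsilon\Lambda$. Hence

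$$r^++r^-\ge\varepsilon\Lambda.\tag{12}$$

**Information.** Fix all signs except $\omega_j$, and let $P_\pm$ be the two laws of the interaction. Only the feedback in phase $j$ depends on $\omega_j$. By (F1) and $v\ge0$, a round of phase $j$ contributes at most $\frac12\varepsilon^2\sum_ke_kv_{\pi(k)}^2$ to their KL divergence.

The sum $\sum_ke_kv_{\pi(k)}^2$ is at most $m$ if the round is not a lift, and at most $m/e_K$ in any case. If $N^{(j)}$ counts the lifts in phase $j$, the chain rule gives

$$\mathrm{KL}(P_+\|P_-)\le\frac12+\frac{\mathbb E_+N^{(j)}}{2T_0e_K}.$$

Let $R^{(j)}$ be the regret in $w$ during phase $j$. Either $\mathbb E_+N^{(j)}>T_0e_K$, or the divergence is at most 1 and (F2) applies to (12) summed over the phase. In both cases,

$$\frac{4\big(\mathbb E_+R^{(j)}+\mathbb E_-R^{(j)}\big)}{T_0\varepsilon\Lambda}+\frac{\mathbb E_+N^{(j)}+\mathbb E_-N^{(j)}}{T_0e_K}\ge1.$$

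Average over the other signs and sum over $j$. For some $\omega$, the total number $N$ of lifts satisfies

$$\frac{8R_T(w)}{T_0\varepsilon\Lambda}+\frac{2\,\mathbb EN}{T_0e_K}\ge d-1.$$

Note that $(d-1)T_0\ge T/2$. If the first term is at least $(d-1)/2$, then

$$R_T(w)\ge\frac{(d-1)\sqrt{T_0}}{16}\cdot\frac\Lambda{\sqrt m}\ge\frac{\sqrt{dT}}{32}\cdot\frac\Lambda{\sqrt m},$$

and Lemma 8 gives (a). Otherwise $\mathbb EN\ge e_KT/8$, which gives (b).

Finally, if $e_1=e_K$, then $\sum_ke_kv_{\pi(k)}^2\le m$ for every list. The divergence is then at most $1/2$, so the terms involving lifts can be dropped, and (a) follows. ∎

### C.4 Proof of Corollary 10

We have $\Phi(w)\le(w_1-w_V)\sqrt{V/e_K}$. So alternative (b) of Theorem 9, with $w'=w$, implies alternative (a) once

$$T\ge\frac{C\,dV^3(w_1-w_V)^2}{\delta(w)^2\,e_K^3}.$$

For $\eta=\eta_0$, the first term of (4) dominates once $T\ge CV\gamma^3(V+\gamma S^2)^2/e_1$. That term is $O(\Phi(w)\sqrt{dT}\,S^{3/2})$. Both conditions, and the condition of Theorem 9, hold beyond a fixed polynomial in the stated parameters. ∎

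### C.5 Proof of Theorem 11

Since $\Phi(w)=\infty$, we have $w_{K+1}>w_V$. Put

$$\bar N=\frac{4\bar R_T(w')}{w'_K-w'_{K+1}},\qquad\varepsilon=\frac1{4\sqrt{1+\bar N}}.$$

Use two coordinates, with $\theta_\pm=(1,\pm1)/\sqrt2$. In every round, $K$ documents have features $(1/\sqrt2,0)$, one special document has features $(0,\sqrt2\,\varepsilon)$, and the others have zero features. Their relevances are $1/2$, $\pm\varepsilon$ and $0$.

By (F3), showing the special document in the top $K$ positions costs at least $(w'_K-w'_{K+1})/4$ in $w'$. So this happens at most $\bar N$ times in expectation. By (F1), each such round contributes at most $\varepsilon^2/2$ to the KL divergence between the two instances. Other rounds contribute nothing. The divergence is therefore at most 1.

As in (12), the two regrets in $w$ of any list sum to at least $\varepsilon(w_{K+1}-w_V)$. By (F2),

$$2\bar R_T(w)\ge T\varepsilon(w_{K+1}-w_V)/4,$$

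which is the claimed lower bound.

For the converse, $T^{-a/2}\le\eta_0$ when $T$ is large. Substitute $\eta=T^{-a/2}$ into (4) for $w'$ and into (5) for $w$, and use $1/2\le a\le1-a/2$. ∎
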